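\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Exact asymptotics of the entropic central path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allamigeon, Aznag, Gaubert and Hamdi (2020) computed the logarithmic limit of the entropic central path of a linear program over Puiseux series. Subsequent work extended their result to all self-concordant barriers, and located every coordinate of the path up to a bounded factor. We determine this factor. For every convex semialgebraic program over Puiseux series in $t$, the entropic central path is a concatenation of finitely many rescaled central paths of real programs, up to a relative error $O(t^{-\delta})$ which is uniform along the whole path. The same holds for the universal and canonical barriers. For linear programs, every point of the entropic path has a convergent Puiseux expansion with exponentially small remainder, and the leading coefficients are generically given by a hook-length formula. We also show that, up to polynomial factors, the straight line complexity bounds the number of segments needed to follow this path with small relative error.
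\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^n$ be a closed convex set which has nonempty interior and contains no line. Its \emph{entropic barrier} is the Fenchel conjugate $f_K^*$ of the function
\[
f_K(\theta)\coloneqq\log\int_K e^{\scalar{\theta}{x}}\,dx\,.
\]
Bubeck and Eldan proved that it is self-concordant with parameter $(1+o(1))n$, and Chewi later removed the lower order term:
\begin{theorem*}[\cite{BE15,Che21}]
The entropic barrier of a convex body of $\R^n$ is an $n$-self-concordant barrier.
\end{theorem*}

To minimize $\scalar{c}{x}$ over $K$ with a barrier $\phi$, an interior point method tracks the \emph{central path}, which consists of the minimizers of $\scalar{c}{x}+\mu\phi(x)$ for $\mu>0$; see~\cite{NN94,Nes04}. When $\phi=f_K^*$ and the optimal set is nonempty and bounded, this minimizer is $\nabla f_K(-c/\mu)$ by Fenchel duality (cf.~\cite{AH16,AAGH20}), that is,
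\begin{equation}\label{eq:path}
\Ccal_{K,c}(\mu)=\frac{\int_K x\,e^{-\scalar{c}{x}/\mu}\,dx}{\int_K e^{-\scalar{c}{x}/\mu}\,dx}\,.
\end{equation}

Lower bounds for these methods have been obtained by letting the data depend on a large parameter $t$, and taking the limit of the image of the central path under $\log_t$. This limit is called the tropical central path. Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18} computed it for the logarithmic barrier. Allamigeon, Aznag, Gaubert and Hamdi~\cite[Theorem~1]{AAGH20} computed it for the entropic barrier, on polyhedra of the nonnegative orthant with a regular tropicalization and a positive cost vector. In both cases, it consists of the tropical barycenters (greatest points) of the tropical sublevel sets. Two stronger results have been proved since. Allamigeon, Gaubert and Vandame~\cite[Theorem~11]{AGV22} obtained the same limit for arbitrary self-concordant barriers, on convex sets with a regular semilinear log-limit, with a uniform error $O(1/\log t)$. Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADLNV25} showed that, on any polyhedron, the slacks along the central path of a $\vartheta$-self-concordant barrier are within a factor $O(\vartheta)$ of their maxima over the sublevel sets, which form the \emph{max central path}.

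Both results determine the path up to a bounded factor, and one cannot do better in their generality: the barriers $-(2+\sin t)\log x$ on $\R_{\geq0}$ give the paths $(2+\sin t)\mu$. For the logarithmic barrier, finer asymptotics exist because the central path is algebraic. The entropic central path is transcendental, and even the volume of a semialgebraic set generally involves logarithms of the parameters~\cite{CLR00,Kai18}. In this paper, we show that the entropic central path nevertheless has exact asymptotics, and we compute them.

We work over the field $\K$ of absolutely convergent generalized real Puiseux series, as in~\cite{ABGJ18,AAGH20}. Its elements are the series $\bm z=\sum_\alpha z_\alpha t^\alpha$, with real exponents and coefficients, which have finitely many exponents above any given bound and converge absolutely for $t\gg1$. The greatest exponent is the \emph{valuation} $\val\bm z$. This field is real closed~\cite{DS98}. We call \emph{instance}, over $\R$ or over $\K$, a triple $\Pi=(K,c,\ell)$ subject to the following conditions.

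\begin{assumption}\label{assump}
\textup{(i)} The set $K$ is closed, convex and semialgebraic, with nonempty interior.
\textup{(ii)} The origin belongs to $K$ and minimizes $\scalar{c}{\cdot}$ over $K$, and the sublevel sets $S(\mu)\coloneqq\{x\in K\colon\scalar{c}{x}\leq\mu\}$ are bounded.
\textup{(iii)} The function $\ell$ is affine, nonzero, and nonnegative on $K$.
\end{assumption}

Up to a translation, (ii) only says that the optimal set is nonempty and bounded. The function $\ell$ is the quantity observed along the path, such as a slack or the optimality gap. We set
\[
M(\mu)\coloneqq\max_{S(\mu)}\ell\,,\qquad\text{and, for real instances,}\qquad F_\Pi(\mu)\coloneqq\ell\bigl(\Ccal_{K,c}(\mu)\bigr)\,.
\]
An instance $\bm\Pi=(\bm K,\bm c,\bm\ell)$ over $\K$ specializes to real instances $\bm\Pi(t)$ for $t\gg1$. For $\lambda\in\R$, we put $\ell^*(\lambda)\coloneqq\val\bm M(t^\lambda)$. We also associate with $\lambda$ a real instance $\Pi^\lambda$, the \emph{residue} of $\bm\Pi$ at $\lambda$. It is obtained by making the sublevel set $\bm S(t^\lambda)$ round by a linear change of coordinates, and letting $t\to\infty$ (see Section~\ref{sec:prelim}). Our main result is the following.

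\begin{theorem}\label{th:main}
For every instance $\bm\Pi$ over $\K$, there are a nonempty finite set $\Lambda\subset\R$ and $\delta>0$ such that, as $t\to+\infty$ and uniformly over all real $\mu>0$,
\begin{equation}\label{eq:main}
F_{\bm\Pi(t)}(\mu)=\bigl(1+O(t^{-\delta})\bigr)\;t^{\ell^*(\lambda)}\,F_{\Pi^\lambda}(t^{-\lambda}\mu)\,,
\end{equation}
where $\lambda$ is a point of $\Lambda$ nearest to $\log_t\mu$. On every component of $\R\setminus\Lambda$, the function $\ell^*$ is affine with a rational slope in $[0,1]$, and the coefficient $\lambda\mapsto F_{\Pi^\lambda}(1)$ is constant. Any finite set containing $\Lambda$ has the same properties, with another $\delta$.
\end{theorem}

In particular, if $\bm\mu\in\K_{>0}$ has leading term $s\,t^\lambda$, then
\begin{equation}\label{eq:second_order}
\log_t F_{\bm\Pi(t)}(\bm\mu(t))=\ell^*(\lambda)+\frac{\log F_{\Pi^\lambda}(s)}{\log t}+O(t^{-\delta})\,.
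\end{equation}
When $\bm\ell$ is a coordinate, in the setting of~\cite{AAGH20}, the first term is the corresponding entry of the tropical barycenter. So~\eqref{eq:second_order} contains \cite[Theorem~1]{AAGH20}, and its second term identifies the error $O(1/\log t)$ of~\cite{AGV22}.

The uniformity in $\mu$ comes from a nonasymptotic statement. It applies, for example, to the family of all real instances in a given dimension described by a given number of polynomials of given degree. Its constants are then independent of the numerical data.

\begin{theorem}\label{th:uniform}
Let $(\Pi_p)_p$ be a semialgebraic family of real instances. There exist $N,C,\delta>0$ and a finite set $W\subset\mathbb{Q}\cap[0,1]$ with the following property. For every $p$, there are $0=\mu_0<\mu_1<\dots<\mu_q<\mu_{q+1}=\infty$ with $1\leq q\leq N$, exponents $w_k\in W$ and numbers $a_k>0$ such that
\[
\Bigl|\log\frac{F_{\Pi_p}(\mu)}{a_k\,\mu^{w_k}}\Bigr|\leq C\max\Bigl(\frac{\mu_k}{\mu},\frac{\mu}{\mu_{k+1}}\Bigr)^{\delta}\qquad(0\leq k\leq q,\ \mu_k<\mu<\mu_{k+1})\,.
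\]
Moreover, $q$, $\mu_k$ and $w_k$ are semialgebraic functions of $p$.
\end{theorem}

For linear programs, we obtain all the terms of the expansion.

\begin{theorem}\label{th:series}
Let $\bm K$ and $\bm c$ satisfy Assumption~\ref{assump}, and suppose that $\bm K$ is a polyhedron. For every $\bm\mu\in\K_{>0}$, there is a unique $\bm x\in\K^n$ such that
$\Ccal_{\bm K(t),\bm c(t)}(\bm\mu(t))=\bm x(t)+O(e^{-t^\delta})$ for some $\delta>0$.
\end{theorem}

Section~\ref{sec:prelim} defines residues. In Section~\ref{sec:main}, we prove Theorems~\ref{th:main} and~\ref{th:uniform}, and extend them to the universal and canonical barriers. The constants obtained there are not explicit. Section~\ref{sec:LP} deals with linear programs: we prove Theorem~\ref{th:series}, and give a version of Theorem~\ref{th:uniform} with polynomial constants, in terms of the straight line complexity of~\cite{ADLNV25}. In Section~\ref{sec:hook}, we express the leading coefficients by a hook-length formula, and evaluate them on each of the exponentially many pieces of the example of~\cite{AAGH20}.

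\section{Preliminaries on convex programs over Puiseux series and their residues}\label{sec:prelim}

We use the following standard facts of semialgebraic geometry~\cite{BCR98,vdD98}: quantifier elimination; the existence of semialgebraic selections; the attainment of maxima of polynomials on closed bounded semialgebraic sets; the polynomial growth of semialgebraic functions of one variable; and the fact that such a function is piecewise continuous, and constant or strictly monotone on each piece, with a number of pieces which is bounded in any semialgebraic family.

The sign of $\bm z\in\K$ is that of $\bm z(t)$ for $t\gg1$. Quantifier elimination therefore gives the \emph{transfer principle}: a first-order statement with parameters $\bm p\in\K^d$ is true over $\K$ if and only if it is true over $\R$ with parameters $\bm p(t)$ for all $t\gg1$. For instance, $\bm\Pi(t)$ satisfies Assumption~\ref{assump} for $t\gg1$, and the value at $\bm p(t)$ of a real semialgebraic function is given by an element of $\K$.

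Let $\Pi$ be an instance and $s\geq1$. As $0\in K$ and $\ell(0)\geq0$, we have $\ell(sx)\leq s\ell(x)$ for all $x$, and
\begin{equation}\label{eq:doubling}
S(\mu)\subset S(s\mu)\subset sS(\mu)\,,\qquad M(\mu)\leq M(s\mu)\leq sM(\mu)\,.
\end{equation}
If $\Pi$ is real, we write $Z_\ell(\mu)\coloneqq\int_K\ell(x)e^{-\scalar{c}{x}/\mu}dx$, so that $F_\Pi=Z_\ell/Z_1$. The substitution $x=sy$ gives
\begin{equation}\label{eq:lipschitz}
Z_\ell(\mu)\leq Z_\ell(s\mu)\leq s^{n+1}Z_\ell(\mu)\,,\qquad\text{hence}\qquad\Bigl|\log\frac{F_\Pi(s\mu)}{F_\Pi(\mu)}\Bigr|\leq(n+1)\log s\,.
\end{equation}
Given an invertible matrix $T$ and $\mu,a>0$, we define the rescaled instance
\[
\Pi[T,\mu,a]\coloneqq\bigl(T^{-1}K,\ \mu^{-1}T^\top c,\ a^{-1}\ell\circ T\bigr)\,.
\]
Then $\Pi[T,\mu,a][T',\mu',a']=\Pi[TT',\mu\mu',aa']$ and, in the real case,
\begin{equation}\label{eq:rescale}
F_{\Pi[T,\mu,a]}(s)=a^{-1}F_\Pi(s\mu)\qquad(s>0)\,.
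\end{equation}

An instance is \emph{normalized} if $S(1)$ contains the canonical basis and is included in $[-1,1]^n$. In this case, $c\in[0,1]^n$, the coefficients of $\ell$ are at most $M(1)$ in absolute value, and the set $S(1)-S(1)$ lies between the unit ball of the $1$-norm and $[-2,2]^n$. A \emph{frame} at $\mu$ is a matrix $T$ maximizing $|\det T|$ among the matrices with columns in $S(\mu)$. By Cramer's rule, $\Pi[T,\mu,a]$ is then normalized. Normalizing convex sets in order to extract limits is a classical idea, see e.g.\ Benz\'ecri~\cite{Ben60}. We also refer to~\cite{FP25} for degenerations of convex sets studied through nonarchimedean fields.

Let $\Ocal\coloneqq\{\bm z\in\K\colon\val\bm z\leq0\}$. The \emph{standard part} of $\bm z\in\Ocal$ is $\st\bm z\coloneqq\lim_{t\to\infty}\bm z(t)$, and $\bm z$ is \emph{infinitesimal} if $\st\bm z=0$, i.e., $\val\bm z<0$. For $\bm X\subset\K^n$, we set $\st\bm X\coloneqq\st(\bm X\cap\Ocal^n)$. We need the following theorem of Br\"ocker~\cite{Bro94} and Marker and Steinhorn~\cite{MS94}: \emph{if $\bm X$ is semialgebraic over $\K$, then $\st\bm X$ is a closed semialgebraic subset of $\R^n$.}

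Fix an instance $\bm\Pi$ over $\K$ and $\lambda\in\R$. We say that $\bm T\in\GL_n(\K)$ is \emph{admissible} if $\bm T^{-1}\bm S(t^\lambda)$ is included in $\Ocal^n$ and its standard part has nonempty interior. Frames at $t^\lambda$ are admissible. For an admissible $\bm T$, we define the residue by
\[
\Pi^\lambda\coloneqq(\st\tilde{\bm K},\st\tilde{\bm c},\st\tilde{\bm\ell})\,,\qquad\text{where}\quad\tilde{\bm\Pi}=(\tilde{\bm K},\tilde{\bm c},\tilde{\bm\ell})\coloneqq\bm\Pi[\bm T,t^\lambda,t^{\ell^*(\lambda)}]\,.
\]

\begin{proposition}\label{prop:residue}
The residue is a well-defined real instance, and $F_{\Pi^\lambda}$ does not depend on $\bm T$.
\end{proposition}

\begin{proof}
The set $\tilde{\bm S}(1)=\bm T^{-1}\bm S(t^\lambda)$ contains $0$ and the columns of a matrix of $\GL_n(\Ocal)$. The functions $\scalar{\tilde{\bm c}}{\cdot}$ and $\tilde{\bm\ell}$ map this set to $\Ocal$, so their coefficients lie in $\Ocal$. The set $\st\tilde{\bm K}$ is closed, semialgebraic and convex, it contains $0$, and it has nonempty interior. The functions $\scalar{\st\tilde{\bm c}}{\cdot}$ and $\st\tilde{\bm\ell}$ are nonnegative on it. The latter is nonzero, since the maximum of $\tilde{\bm\ell}$ over $\tilde{\bm S}(1)$ has valuation $0$. The sublevel set of $\Pi^\lambda$ at $1/2$ is included in $\st\tilde{\bm S}(1)$, which is bounded because the norm attains its maximum on $\tilde{\bm S}(1)\subset\Ocal^n$. By~\eqref{eq:doubling}, all sublevel sets are bounded.

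Finally, $\bm T\Ocal^n$ is the $\Ocal$-module generated by $\bm S(t^\lambda)$. Thus two admissible matrices differ by an element of $\GL_n(\Ocal)$, and the two residues differ by a real linear change of coordinates. We conclude by~\eqref{eq:rescale}.
\end{proof}

Suppose that $\bm K\subset\K_{\geq0}^n$ and $\bm c\in\K_{>0}^n$. Multiplying a point of $\bm K$ by a small positive real preserves its valuation and its feasibility, so that
\[
\val\bm S(t^\lambda)=\{x\in\val\bm K\colon\max_j(\val\bm c_j+x_j)\leq\lambda\}\,.
\]
This set has a greatest point $x^*(\lambda)$, its \emph{tropical barycenter}: it is the valuation of the average of $n$ points maximizing the $n$ coordinates over $\bm S(t^\lambda)$. When $\bm\ell$ is the $j$th coordinate, we thus have $\ell^*(\lambda)=x^*_j(\lambda)$. Since the polyhedra of~\cite{AAGH20} have nonempty interior by \cite[Proposition~3]{AAGH20}, this justifies the comment following~\eqref{eq:second_order}.

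\section{Proof of Theorems~\ref{th:main} and~\ref{th:uniform}}\label{sec:main}

The function $F_\Pi$ is not semialgebraic. We control it through a notion of proximity between instances which is. Let $\Pi=(K,c,\ell)$ and $\Pi'=(K',c',\ell')$ be two instances, and let $D\coloneqq S(1)-S(1)$ and $M(1)$ refer to $\Pi$. For $0<\eps\leq1$, we say that $\Pi'$ is \emph{$\eps$-close} to $\Pi$ if
\begin{gather*}
K\cap\eps^{-1}D\subset K'+\eps D\,,\qquad K'\cap\eps^{-1}D\subset K+\eps D\,,\\
|\scalar{c-c'}{x}|\leq\eps\quad\text{and}\quad|\ell(x)-\ell'(x)|\leq\eps M(1)\qquad\text{for all }x\in\eps^{-1}D\,.
\end{gather*}
This is a first-order condition, which becomes weaker as $\eps$ increases. It is preserved when the same operation $[T,1,a]$ is applied to both instances.

\begin{lemma}\label{lemma:stability}
There is an absolute constant $C_0$ such that, if a real instance $\Pi'$ is $\eps$-close to $\Pi$ and $C_0n^2\eps\leq1$, then $|\log F_{\Pi'}(1)-\log F_\Pi(1)|\leq C_0n^2\eps$.
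\end{lemma}

\begin{proof}
We can suppose that $M(1)=1$. Let $\|\cdot\|$ be the norm with unit ball $D$, and let $z$ be the centroid of $S\coloneqq S(1)\subset D$. Minkowski's inclusion $z-S\subset n(S-z)$ gives $z+D/(n+1)\subset S$ and $\ell(z)\geq1/(n+1)$. Set $r\coloneqq1/(2n+2)\geq\eps$. From $S\subset K'+\eps D$ we get $z+rD\subset K'$, by comparing support functions. Hence
\begin{equation}\label{eq:ball}
z+rD\subset K\cap K'\,,\qquad\ell(z),\ell'(z)\geq r\,,\qquad\scalar{c}{z},\scalar{c'}{z}\leq2\,.
\end{equation}
By~\eqref{eq:doubling}, every $y\in K$ with $\|y\|>1$ satisfies $\scalar{c}{y}\geq\|y\|$. A point $x\in K'$ of norm $2$ is within distance $\eps$ of such a point, and $|\scalar{c}{\cdot}|\leq1$ on $D$, so $\scalar{c'}{x}\geq2-3\eps\geq1$. As $K'$ is convex and contains $0$, we obtain
\begin{equation}\label{eq:growth}
\scalar{c'}{x}\geq\|x\|/2\qquad\text{for all }x\in K'\text{ with }\|x\|\geq2\,,
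\end{equation}
and the same holds for $(K,c)$. From now on, the two instances play symmetric roles.

By~\eqref{eq:growth} and~\eqref{eq:lipschitz}, the contribution of $K\setminus\eps^{-1}D$ to $Z_\ell(1)$ is at most
\[
e^{-1/(4\eps)}Z_\ell(2)\leq2^{n+1}e^{-1/(4\eps)}Z_\ell(1)\leq\eps Z_\ell(1)\,,
\]
provided that $C_0$ is large enough. Let $\eta\coloneqq\eps/r$ and $h(x)\coloneqq(1-\eta)x+\eta z$. A point $x\in K\cap\eps^{-1}D$ can be written $x'+u$ with $x'\in K'$ and $\|u\|\leq\eps$. By~\eqref{eq:ball}, the point $h(x)=(1-\eta)x'+\eta\bigl(z+(1-\eta)u/\eta\bigr)$ belongs to $K'$, and
\[
\ell'(h(x))\geq(1-\eta)(\ell(x)-\eps)+\eta r\geq(1-\eta)\ell(x)\,,\qquad\scalar{c'}{h(x)}\leq\scalar{c}{x}+3\eta\,.
\]
Integrating over $h(K\cap\eps^{-1}D)\subset K'$ yields $Z'_{\ell'}(1)\geq(1-\eta)^{n+1}e^{-3\eta}(1-\eps)Z_\ell(1)$. Exchanging the two instances, we find $|\log Z'_{\ell'}(1)-\log Z_\ell(1)|=O(n^2\eps)$. The same argument applies to $\ell=\ell'=1$, and the lemma follows.
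\end{proof}

Observe that the proof of~\eqref{eq:growth} does not use the boundedness of the sublevel sets of $\Pi'$. This part of Assumption~\ref{assump} is therefore a consequence of closeness.

We now fix a semialgebraic family $(\Pi_p)_p$. Until the end of the proof of Theorem~\ref{th:uniform}, ``bounded'' means bounded independently of $p$. The next lemma is a standard Newton polygon argument.

\begin{lemma}\label{lemma:newton}
There are a finite set $W\subset\mathbb{Q}\cap[0,1]$ and a constant $B$ such that, for every $p$, the half-line $\R_{>0}$ splits into at most $B$ intervals or points, on each of which $B^{-1}\leq M_p(\mu)/(a\mu^w)\leq B$ for some $a>0$ and $w\in W$.
\end{lemma}

\begin{proof}
The graph of $M_p$ has empty interior, and it is described by a fixed quantifier-free formula. It is thus included in the zero set of a nonzero polynomial of bounded degree $d$. At every point of the graph, the two largest terms of this polynomial are within a factor $(d+1)^2$ of each other in absolute value. Sorting the values of $\mu$ according to this pair of terms, we obtain a bounded number of intervals or points. On each of them, $\mu^iM_p(\mu)^j$ is constant up to a bounded factor, for some $(i,j)\neq(0,0)$ with $|i|,|j|\leq d$. If $j\neq0$ and $-i/j\in[0,1]$, we take $w=-i/j$. Otherwise, \eqref{eq:doubling} forces the ratio of the endpoints to be bounded, and we can take $w=0$.
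\end{proof}

We measure how far $\Pi_p$ is from being self-similar at scale $\mu$. For $w\in W$, let $E_w(p,\mu)$ be the infimum of the numbers $\eps\in(0,1]$ with the following property: for all $s\in[1,2]$, there is $A\in\GL_n(\R)$ such that $\Pi_p[A,s\mu,s^w]$ is $\eps$-close to $\Pi_p[\Id,\mu,1]$. If there is no such number, we set $E_w(p,\mu)=1$. The functions $E_w$ and $E\coloneqq\min_{w\in W}E_w$ are semialgebraic. For some constant $C_1$ depending only on $n$, we have
\begin{equation}\label{eq:step}
\Bigl|\log\frac{F_{\Pi_p}(s\mu)}{s^wF_{\Pi_p}(\mu)}\Bigr|\leq C_1\sqrt{E_w(p,\mu)}\qquad(1\leq s\leq2)\,.
\end{equation}
This follows from~\eqref{eq:rescale} and Lemma~\ref{lemma:stability} when $E_w(p,\mu)$ is small, and from~\eqref{eq:lipschitz} otherwise. The square root is only there for the sake of Proposition~\ref{prop:other} below.

\begin{lemma}\label{lemma:defect}
There are $C_2,\kappa>0$ such that, for all $p$ and $\eps\in(0,1]$, every interval $[\mu,\mu']$ on which $E(p,\cdot)\geq\eps$ satisfies $\mu'/\mu\leq C_2\,\eps^{-\kappa}$.
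\end{lemma}

\begin{proof}
Let $\rho(\eps)\in[1,\infty]$ be the supremum of these ratios over all $p$ and all such intervals. It is a nonincreasing semialgebraic function of $\eps$. By polynomial growth, it suffices to show that $\rho(\eps)$ is finite for every fixed $\eps$.

Select a frame $T(p,\mu)$ semialgebraically. On each of the intervals of Lemma~\ref{lemma:newton}, consider the normalized instance $\hat\Pi(\mu)\coloneqq\Pi_p[T(p,\mu),\mu,a\mu^w]$. Its value $M(1)$ lies in $[B^{-1},B]$. Let $\eta>0$, and let $X$ be a finite $\eta$-net of the cube $[-4/\eps,4/\eps]^n$. We call \emph{test functions} the following functions of $\mu$: the Euclidean distances from the points of $X$ to the feasible set of $\hat\Pi(\mu)$, and the coefficients of its cost vector and of its affine function. They are bounded on the interval. They also belong to semialgebraic families, with parameters $(p,a)$, so they have a bounded number of monotone pieces. Their total variations are therefore bounded.

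Say that $[\nu,2\nu]$ is \emph{good} if it is included in one of the intervals of Lemma~\ref{lemma:newton} and every test function oscillates by at most $\eta$ on it. In any collection of pairwise disjoint intervals $[\nu,2\nu]$, only a bounded number are not good. Let $[\nu,2\nu]$ be good and $s\in[1,2]$. Distance functions are $1$-Lipschitz, so the distances to the feasible sets of $\hat\Pi(\nu)$ and $\hat\Pi(s\nu)$ differ by at most $3\eta$ on the whole cube. If $\eta$ is small enough in terms of $n$, $B$ and $\eps$, it follows that $\hat\Pi(s\nu)$ is $(\eps/2)$-close to $\hat\Pi(\nu)$. Applying $[T(p,\nu)^{-1},1,a^{-1}\nu^{-w}]$ to both instances gives $E(p,\nu)\leq\eps/2$. Hence an interval on which $E(p,\cdot)\geq\eps$ contains no good interval, and the ratio of its endpoints is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
Let $w(p,\mu)$ be the least $w\in W$ such that $E_w(p,\mu)=E(p,\mu)$. Call $\mu$ \emph{ordinary} if it has a neighborhood on which $w(p,\cdot)$ is constant and $E(p,\cdot)$ is either constant or strictly monotone. We take for $\mu_1<\dots<\mu_q$ the points which are not ordinary, together with the point $1$. Their number is bounded, and they depend semialgebraically on $p$. On $(\mu_k,\mu_{k+1})$, the function $w(p,\cdot)$ has a constant value $w_k$, and $E(p,\cdot)$ is monotone.

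For $\mu$ in this interval, put $\theta(\mu)\coloneqq\max(\mu_k/\mu,\mu/\mu_{k+1})$. We have $E(p,\cdot)\geq E(p,\mu)$ on $(\mu_k,\mu]$ or on $[\mu,\mu_{k+1})$. Thus Lemma~\ref{lemma:defect} gives $E(p,\mu)\leq(C_2\theta(\mu))^{1/\kappa}$. Let $\delta\coloneqq1/(2\kappa)$ and $g(\mu)\coloneqq\log F_{\Pi_p}(\mu)-w_k\log\mu$. By~\eqref{eq:step},
\[
|g(s\mu)-g(\mu)|\leq C_1C_2^\delta\,\theta(\mu)^\delta\qquad(1\leq s\leq2)\,.
\]
Let $\mu^\circ\coloneqq\sqrt{\mu_k\mu_{k+1}}$, which is $0$ if $k=0$ and $\infty$ if $k=q$. Move from $\mu$ to $\mu^\circ$ by factors of $2$, except possibly for the last step. Every full step divides $\theta$ by $2$. Summing a geometric series shows that $g(\mu^\circ)$ exists, as a limit when $k\in\{0,q\}$, and that $|g(\mu)-g(\mu^\circ)|\leq C\theta(\mu)^\delta$. We set $a_k\coloneqq e^{g(\mu^\circ)}$.
\end{proof}

We return to an instance $\bm\Pi$ over $\K$, and write $F_t\coloneqq F_{\bm\Pi(t)}$. Given an interval $J\subset\R$, the notation ``$G_t\simeq H_t$ on $J$'' means that $G_t(\mu)=(1+O(t^{-\delta}))H_t(\mu)$ for some $\delta>0$, uniformly for $\log_t\mu\in J$. We set $G_t^\lambda(\mu)\coloneqq t^{\ell^*(\lambda)}F_{\Pi^\lambda}(t^{-\lambda}\mu)$.

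\begin{lemma}\label{lemma:local}
Every $\lambda\in\R$ has a neighborhood on which $F_t\simeq G_t^\lambda$.
\end{lemma}

\begin{proof}
We regard $\Pi^\lambda$ as an instance over $\K$, defined by the same formulas. Let $\mathcal{E}$ be the set of $\bm\eps\in\K$ with $0<\bm\eps<1$ such that $\tilde{\bm\Pi}[\Id,\bm s,1]$ is $\bm\eps$-close to $\Pi^\lambda[\Id,\bm s,1]$ for all $\bm s\in[\bm\eps,1/\bm\eps]$. It is semialgebraic over $\K$, and upward closed in $(0,1)$.

We claim that $\mathcal{E}$ contains every real $\eps\in(0,1)$. For $\bm s\in[\eps,1/\eps]$, the set $D$ of $\Pi^\lambda[\Id,\bm s,1]$ lies between two Euclidean balls with positive real radii, and the value $M(1)$ of this instance exceeds a positive real. The coefficients of the two cost vectors, and those of the two affine functions, differ by infinitesimals. It remains to check that a point $\bm x\in\Ocal^n$ of either feasible set is infinitesimally close to the other one. This is clear if $\bm x\in\tilde{\bm K}$. If $\bm x$ is feasible for $\Pi^\lambda$, then $\bm x(t)$ lies in the closed set $\st\tilde{\bm K}$ for $t\gg1$. So does $\st\bm x$, which is thus the standard part of a point of $\tilde{\bm K}$. This proves the claim.

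The infimum of $\mathcal{E}$ exists in $\K$, and the claim shows that it is infinitesimal. Hence $t^{-2\delta}\in\mathcal{E}$ for some $\delta>0$. By transfer, for $t\gg1$ and all real $s\in[t^{-2\delta},t^{2\delta}]$, the instance $\tilde{\bm\Pi}(t)[\Id,s,1]$ is $t^{-2\delta}$-close to $\Pi^\lambda[\Id,s,1]$. Lemma~\ref{lemma:stability} and~\eqref{eq:rescale} now give $t^{-\ell^*(\lambda)}F_t(t^\lambda s)=(1+O(t^{-\delta}))F_{\Pi^\lambda}(s)$, uniformly in these $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Replace the coefficients $\bm p$ in a description of $\bm\Pi$ by real parameters, and keep the parameters for which Assumption~\ref{assump} holds. This gives a semialgebraic family with $\bm\Pi(t)=\Pi_{\bm p(t)}$, to which we apply Theorem~\ref{th:uniform}. By transfer, $q$ and the $w_k$ are constant for $t\gg1$, and the breakpoints are given by elements $\bm\mu_1,\dots,\bm\mu_q$ of $\K_{>0}$. Let $\Lambda$ be any finite set containing their valuations.

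We call \emph{monomial} a function $\gamma\,t^\alpha\mu^w$ with real constants $\gamma>0$, $\alpha$ and $w$. Two monomials which are equivalent on an interval of positive length are equal. Let $J$ be a component of $\R\setminus\Lambda$. Theorem~\ref{th:uniform} provides $k$ such that $F_t\simeq a_k(t)\mu^{w_k}$ on every interval $J'\subset J$ which is closed in $\R$, bounded or not. Indeed, $J'$ is at positive distance from $\Lambda$. Evaluating at $\mu=t^\lambda$ for some $\lambda\in J$ and using Lemma~\ref{lemma:local}, we get
\[
a_k(t)=\bigl(1+O(t^{-\delta})\bigr)F_{\Pi^\lambda}(1)\,t^{\ell^*(\lambda)-w_k\lambda}\,.
\]
Therefore, $F_{\Pi^\lambda}(1)$ and $\ell^*(\lambda)-w_k\lambda$ do not depend on $\lambda\in J$, and $F_t$ is equivalent to the same monomial $m_J$ on every such $J'$.

Now take $\lambda\in\Lambda$, and let $J$ be the component with left endpoint $\lambda$. Theorem~\ref{th:uniform}, applied to the single instance $\Pi^\lambda$, gives $F_{\Pi^\lambda}(s)=b\,s^w(1+O(s^{-\delta}))$ as $s\to\infty$. So there is a monomial $m$ such that $G^\lambda_t\simeq m$ on $[\lambda+\eta,\infty)$ for every $\eta>0$. For $\eta$ small, Lemma~\ref{lemma:local} gives $F_t\simeq G_t^\lambda$ on $[\lambda,\lambda+2\eta]$. Comparing on $[\lambda+\eta,\lambda+2\eta]$, we find $m=m_J$. Hence $F_t\simeq G_t^\lambda$ from $\lambda$ up to the midpoint of $J$, or on $[\lambda,\infty)$ if $J$ is unbounded. The argument on the left of $\lambda$ is the same, with $s\to0$. As $\Lambda$ is finite, this proves~\eqref{eq:main}.
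\end{proof}

Formula~\eqref{eq:second_order} follows from Lemma~\ref{lemma:local} and from~\eqref{eq:lipschitz} applied to $\Pi^\lambda$.

\medskip

We end this section with two other barriers which are defined for all convex sets. Let $\Gamma\subset\R^{n+1}$ be a closed convex pointed cone with nonempty interior. Its \emph{universal barrier} is $\Phi_\Gamma(\xi)=\log\int_{\Gamma^*}e^{-\scalar{\xi}{y}}dy$, where $\Gamma^*$ is the dual cone~\cite{NN94,Gul96}. Its \emph{canonical barrier} is the smooth convex solution of $\log\det\nabla^2\Phi_\Gamma=2\Phi_\Gamma$ which tends to $+\infty$ at the boundary~\cite{Hil14,Fox15}. Both are $(n+1)$-self-concordant barriers~\cite{BE15,Hil14,Fox15}, and both satisfy
\begin{equation}\label{eq:equivariance}
\Phi_{A\Gamma}(A\xi)=\Phi_\Gamma(\xi)-\log|\det A|\,,\qquad\Phi_{\Gamma'}\leq\Phi_\Gamma\quad\text{if }\Gamma\setminus\{0\}\subset\interior\Gamma'\,.
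\end{equation}
Only the last property of the canonical barrier needs a proof. The function $\Phi_\Gamma-\Phi_{\Gamma'}$ is constant on rays and blows up at the boundary of $\Gamma$, so it has a minimizer. There, $\nabla^2\Phi_\Gamma\succeq\nabla^2\Phi_{\Gamma'}$, and the differential equation shows that the minimum is nonnegative. The corresponding barriers on $K$ are $\phi(x)\coloneqq\Phi_\Gamma(x,1)$, where $\Gamma$ is the closed cone generated by $K\times\{1\}$.

\begin{proposition}\label{prop:other}
Theorems~\ref{th:main} and~\ref{th:uniform} remain true when $F_\Pi$ is defined by the central path of the universal barrier, or by that of the canonical barrier.
\end{proposition}

\begin{proof}
The proofs above use three properties of $F_\Pi$: the identity~\eqref{eq:rescale}; a bound on $|\log(F_\Pi(s\mu)/F_\Pi(\mu))|$ for $s\in[1,2]$; and the estimate of Lemma~\ref{lemma:stability} for small $\eps$, with right-hand side $O(\sqrt\eps)$. Here and in the rest of the proof, constants may depend on $n$. The first property follows from~\eqref{eq:equivariance}. For the others, we can suppose that $\Pi$ is normalized and $M(1)=1$, and we let $z$ be the centroid of $S(1)$.

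Let $\|\cdot\|_y$ be the norm defined by $\nabla^2\phi(y)$. We recall three facts~\cite[Sections~4.1--4.2]{Nes04}. The unit ball of $\|\cdot\|_y$ centered at $y$ is included in $K$. We have $\scalar{\nabla\phi(y)}{y'-y}\leq n+1$ for all $y'\in K$; in particular, $\nabla\phi$ is $O(1)$ at distance $\Omega(1)$ from the boundary, and the same holds for $\nabla\Phi_\Gamma$. Finally, the minimizer $x$ of $\psi\coloneqq\phi+\scalar{c}{\cdot}$ satisfies $\psi(y)-\psi(x)\geq\omega(\|y-x\|_x)$, where $\omega(u)\coloneqq u-\log(1+u)$.

As $\nabla\phi(x)=-c$, we get $x\in S(n+1)$, so $x=O(1)$. Then $\omega(\|z-x\|_x)\leq\scalar{\nabla\psi(z)}{z-x}=O(1)$, and thus $x+\eta(x-z)\in K$ for some $\eta=\Omega(1)$. Consequently, $x$ is at distance $\Omega(1)$ from the boundary, and $\ell(x)$ lies between two positive constants. By rescaling, $F_\Pi(\mu)/M(\mu)$ lies between these constants for all instances and all $\mu$. With~\eqref{eq:doubling}, this gives the second property. Moreover, the unit ball of $\|\cdot\|_x$ centered at $x$ is symmetric about $x$, so it is included in $S(2n+2)$. Hence $\psi(y)-\psi(x)=\Omega(\|y-x\|_2^2)$ on a ball $\mathcal{B}$ centered at $x$, whose radius and distance to the boundary are $\Omega(1)$.

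Let $\Pi'$ be $\eps$-close to $\Pi$ with $\eps$ small. As in the proof of~\eqref{eq:ball}, the ball $\mathcal{B}$ is also inside $K'$, at distance $\Omega(1)$ from its boundary. By~\eqref{eq:ball}, the cones $\Gamma$ and $\Gamma'$ both contain a ball of radius $\Omega(1)$ centered at $\zeta\coloneqq(z,1)$. By~\eqref{eq:growth}, the linear form $f(y,u)\coloneqq\scalar{c}{y}+u$ satisfies $f(\xi)=\Omega(\|\xi\|_2)$ on both cones. Besides, every vector $\xi$ of one cone is within $O(\eps\|\xi\|_2)$ of the other. It suffices to check this for $\xi=(y,1)$. It is immediate if $y\in\eps^{-1}D$. Otherwise, write $y=sy_0$ with $y_0$ on the boundary of $\eps^{-1}D$, so that $1<s=O(\eps\|y\|_2)$, and use the vector $s(y_0',1)$, where $y_0'\in y_0+\eps D$ is a point of the other feasible set.

It follows that, for a large enough constant $C$, the map $A\xi\coloneqq\xi+C\eps f(\xi)\zeta$ sends the nonzero vectors of each cone to the interior of the other one. By~\eqref{eq:equivariance}, $\Phi_{\Gamma'}(A\xi)\leq\Phi_\Gamma(\xi)+O(\eps)$, and conversely. The gradient bound then gives $|\psi'-\psi|=O(\eps)$ on $\mathcal{B}$. Since $\psi'$ is convex and $\psi$ grows quadratically, the minimizer of $\psi'$ is within $O(\sqrt\eps)$ of $x$. This gives the third property.
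\end{proof}

\section{Entropic central paths of linear programs}\label{sec:LP}

\begin{proof}[Proof of Theorem~\ref{th:series}]
Uniqueness holds because a nonzero element of $\K$ is not exponentially small. For existence, we can suppose that $\bm\mu=1$. The germs of the form $\bm z(t)+O(e^{-t^\delta})$, with $\bm z\in\K$ and $\delta>0$, constitute a $\K$-algebra $\mathcal{R}$, in which those with $\bm z\neq0$ are invertible. The denominator of~\eqref{eq:path} is at least $|\det\bm T(t)|/(e\,n!)$, where $\bm T$ is a frame at $1$. So it is enough to show that the integrals in~\eqref{eq:path} belong to $\mathcal{R}$.

The closed cone generated by $\bm K\times\{1\}$ is a pointed polyhedral cone containing $(0,1)$. Triangulate its facets which do not contain this vector, and join the resulting cones with it. This divides $\bm K$ into finitely many sets $\bm B(\Delta_d\times\K_{\geq0}^{n-d})$ with disjoint interiors, where $\bm B\in\GL_n(\K)$, $\Delta_d\coloneqq\{s\geq0\colon|s|\leq1\}$ and $|s|\coloneqq\sum_js_j$. By transfer, this decomposition specializes to $\bm K(t)$. The vector $\bm z\coloneqq\bm B^\top\bm c$ is nonnegative, and its last $n-d$ entries are positive since sublevel sets are bounded. Integrating in the corresponding variables produces factors $1/\bm z_j$ or $1/\bm z_j^2$. We are left with integrals
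\[
I(t)=\int_{\Delta_d}s^k\,e^{-\sum_{j\leq d}\bm z_j(t)s_j}\,ds\,,\qquad k\in\mathbb{N}^d\,.
\]
Write $s=(s',s'')\in\R^{d'}\times\R^{d''}$, where $s'$ gathers the indices with $\val\bm z_j\leq0$, and split $k$ and $\bm z$ accordingly. The function
\[
\Psi(z',u)\coloneqq(1-u)^{d'+|k'|}\int_{\Delta_{d'}}y^{k'}e^{-(1-u)\scalar{z'}{y}}\,dy
\]
is entire, and $|\Psi(z',u)|\leq Ce^{C|u|}$ for all complex $u$ and all $z'$ in a complex neighborhood of $\st\bm z'$. The substitution $s'=(1-|s''|)y$ gives
\[
I(t)=\int_{\Delta_{d''}}(s'')^{k''}e^{-\scalar{\bm z''(t)}{s''}}\,\Psi(\bm z'(t),|s''|)\,ds''\,.
\]
All the entries of $\bm z''$ have positive valuation, so replacing $\Delta_{d''}$ by $\R_{\geq0}^{d''}$ changes this integral by $O(e^{-t^\delta})$. Setting $\bm v_j\coloneqq1/\bm z''_j$, the new integral equals $H(\bm z'(t),\bm v(t))\prod_j\bm v_j(t)^{k''_j+1}$, where
\[
H(z',v)\coloneqq\int_{\R_{\geq0}^{d''}}\xi^{k''}e^{-|\xi|}\,\Psi(z',\scalar{v}{\xi})\,d\xi\,.
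\]
The bound on $\Psi$ shows that $H$ is holomorphic near $(\st\bm z',0)$. Now, substituting infinitesimals of $\K$ into a convergent real power series gives an element of $\K$. Indeed, only finitely many terms have an exponent above a given bound. Absolute convergence for $t\gg1$ holds because the sum of the absolute values of the terms of an infinitesimal tends to $0$. As $\bm z'-\st\bm z'$ and $\bm v$ are infinitesimal, we conclude that $I\in\mathcal{R}$.
\end{proof}

The remainder in Theorem~\ref{th:series} cannot be removed, since $\Ccal_{[0,1],1}(1/t)=1/t-1/(e^t-1)$. Polyhedrality cannot be removed either. For the zero cost vector and the set $\{x\in[0,1]^2\colon x_1x_2\geq1/t\}$, which satisfies Assumption~\ref{assump} after a translation, the first coordinate of the path is
\[
\frac{(1-1/t)^2}{2\bigl(1-(1+\log t)/t\bigr)}=\frac12+\frac{\log t}{2t}+O(1/t)\,.
\]

We next make Theorem~\ref{th:uniform} explicit for a real polyhedron $K$ defined by $m$ inequalities $\ell_i(x)\coloneqq b_i+\scalar{a_i}{x}\geq0$. We suppose that every $(K,c,\ell_i)$ is an instance, so that $m\geq n$. The functions $M_i(\mu)\coloneqq\max_{S(\mu)}\ell_i$ form the max central path. The \emph{straight line complexity} of $M_i$ is the least number of pieces of a continuous piecewise affine function lying between $M_i/2$ and $M_i$ on $\R_{\geq0}$. We denote by $\sigma$ the sum of these $m$ numbers. Up to factors polynomial in $m$ and $\log\vartheta$, it is a lower bound on the number of steps of path-following methods for any $\vartheta$-self-concordant barrier, and it is achieved with the logarithmic barrier~\cite{ADLNV25}. The subdivision in the next proof, first into polarized intervals and then by singular values, is taken from that work (see also~\cite{DKK26}). The alternation of curved and straight parts goes back to Vavasis and Ye~\cite{VY96}. Our contribution is to show that the entropic path is straight on the resulting intervals.

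\begin{theorem}\label{th:slc}
There is an absolute constant $C$ with the following property. The half-line $\R_{>0}$ can be cut into at most $(n+1)(2\sigma+1)$ intervals $(\mu_k,\mu_{k+1})$, on each of which there are $\gamma_i>0$ and $w_i\in\{0,1\}$, for $1\leq i\leq m$, such that
\begin{equation}\label{eq:slc}
\Bigl|\log\frac{\ell_i(\Ccal_{K,c}(\mu))}{\gamma_i\,\mu^{w_i}}\Bigr|\leq Cn^2\sqrt{m}\,\max\Bigl(\frac{\mu_k}{\mu},\frac{\mu}{\mu_{k+1}}\Bigr)^{1/3}
\end{equation}
whenever the right-hand side is at most $1$.
\end{theorem}

\begin{proof}
Let $\ell_0\coloneqq\scalar{c}{\cdot}$, $a_0\coloneqq c$, $b_0\coloneqq0$ and $\bar\mu\coloneqq\sup_K\ell_0$. For $\mu>\bar\mu$, the weights in~\eqref{eq:path} lie in $[e^{-\bar\mu/\mu},1]$. So~\eqref{eq:slc} holds to the right of $\bar\mu$, with $w_i=0$ and $\gamma_i$ the value of $\ell_i$ at the centroid of $K$. For $\mu<\bar\mu$, the maximum $M_0(\mu)$ of $\ell_0$ over $S(\mu)$ equals $\mu$.

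Each $M_i$ is concave, nondecreasing and nonnegative. On a piece of an optimal piecewise affine approximation, the chord $\alpha+\beta\mu$ of $M_i$ (a limit of chords if the piece is unbounded) thus has $\alpha,\beta\geq0$, and it lies between $M_i/2$ and $M_i$. Hence $M_i(\mu)/\max(\alpha,\beta\mu)\in[1,4]$ on this piece. We can therefore cut $(0,\bar\mu)$ into at most $2\sigma$ intervals, on each of which, after scaling $\ell_1,\dots,\ell_m$,
\[
\mu^{w_i}\leq M_i(\mu)\leq4\mu^{w_i}\qquad(0\leq i\leq m)
\]
for some $w_i\in\{0,1\}$, with $w_0=1$. Fix one of these intervals. For $w\in\{0,1\}$, let $A_w$ be the matrix whose rows are the $a_i$ with $w_i=w$, and set $|x|_\mu^2\coloneqq\|A_0x\|_2^2+\mu^{-2}\|A_1x\|_2^2$. This form is positive definite, as $K$ contains no line. So there is a basis in which $\|A_0x\|_2^2=\sum_j\alpha_j^2x_j^2$ and $\|A_1x\|_2^2=\sum_j\beta_j^2x_j^2$, with $\alpha_j,\beta_j\geq0$. We cut the interval again at those ratios $\beta_j/\alpha_j\in[0,\infty]$ which it contains.

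Let $(\mu_k,\mu_{k+1})$ be one of the resulting intervals. Let $U$ be spanned by the basis vectors with $\beta_j/\alpha_j\leq\mu_k$, and $V$ by the other ones, for which $\beta_j/\alpha_j\geq\mu_{k+1}$. For $x=u+v\in U\oplus V$, define
\[
\ell'_i(x)\coloneqq b_i+\scalar{a_i}{u}\quad\text{if }w_i=0\,,\qquad\ell'_i(x)\coloneqq\scalar{a_i}{v}\quad\text{if }w_i=1\,.
\]
Let $K'\coloneqq\{x\colon\ell'_i(x)\geq0,\ 0\leq i\leq m\}$, and let $c'$ be the vector of the linear form $\ell'_0$. The map $u+v\mapsto u+sv$ preserves $K'$ and multiplies $\ell'_i$ by $s^{w_i}$. By~\eqref{eq:rescale}, as soon as $(K',c',\ell_i')$ is an instance, we have $\ell'_i(\Ccal_{K',c'}(\mu))=\gamma_i\mu^{w_i}$ with $\gamma_i$ independent of $\mu$.

Take $\mu$ in the interval, and let $\theta\coloneqq\max(\mu_k/\mu,\mu/\mu_{k+1})$. We have $\|A_0v\|_2\leq\theta|x|_\mu$ and $\|A_1u\|_2\leq\theta\mu|x|_\mu$. When $w_i=1$, we also have $0\leq b_i=\ell_i(0)\leq4\mu_k$. Thus
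\[
|\ell_i(x)-\ell'_i(x)|\leq\theta\,(4+|x|_\mu)\,\mu^{w_i}\qquad(0\leq i\leq m)\,.
\]
If $\theta=0$ we are done. Otherwise, set $\eps\coloneqq4\sqrt{m+1}\,\theta^{1/3}$, and suppose that $C_0n^2\eps\leq1$. On $D\coloneqq S(\mu)-S(\mu)$ we have $|x|_\mu\leq4\sqrt{m+1}$, so that
\[
|\ell_i(x)-\ell'_i(x)|\leq\frac{\eps^2}{8(m+1)}\,\mu^{w_i}\qquad\text{for all }x\in\eps^{-1}D\,.
\]
Let $z\in S(\mu)$ be the average of $m+1$ points achieving $M_0(\mu),\dots,M_m(\mu)$. Then $\ell_i(z)$ and $\ell'_i(z)$ are at least $\mu^{w_i}/(2m+2)$. Consequently, the map $x\mapsto x+\frac{\eps^2}{2}(z-x)$ sends $K\cap\eps^{-1}D$ into $K'$ and $K'\cap\eps^{-1}D$ into $K$, and it moves these points by vectors of $\eps D$. Hence $(K',c'/\mu,\ell'_i)$ is $\eps$-close to $(K,c/\mu,\ell_i)$. It is an instance: $K'$ contains $0$, it has $z$ in its interior, and its sublevel sets are bounded by the observation following Lemma~\ref{lemma:stability}. That lemma now gives~\eqref{eq:slc}.
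\end{proof}

\begin{corollary}\label{cor:polygon}
For all $\eps\in(0,1)$ and $\mu_{\max}>0$, there is a continuous piecewise affine curve $y\colon[0,\mu_{\max}]\to K$ with $O\bigl(n^2\sigma\,\eps^{-1}\log(2m/\eps)\bigr)$ pieces such that $e^{-\eps}\leq\ell_i(y(\mu))/\ell_i(\Ccal_{K,c}(\mu))\leq e^\eps$ for all $1\leq i\leq m$ and $0<\mu\leq\mu_{\max}$.
\end{corollary}

\begin{proof}
We interpolate the path affinely in $\mu$; it has a limit at $0$ by~\eqref{eq:slc}. In each interval of Theorem~\ref{th:slc}, the subinterval on which the right-hand side of~\eqref{eq:slc} is at most $\eps/2$ needs a single piece, because the functions $\gamma_i\mu^{w_i}$ are affine. The rest of the interval has logarithmic length $O(\log(2m/\eps))$. By~\eqref{eq:lipschitz}, it can be covered by pieces of logarithmic length $\eps/(n+1)$.
\end{proof}

\section{Leading coefficients along the tropical central path}\label{sec:hook}

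We finally compute the coefficient in~\eqref{eq:second_order} for generic linear programs of the kind considered in~\cite{AAGH20}. With the convention $\bm x_0=1$, let
\[
\bm K=\Bigl\{\bm x\in\K_{\geq0}^n\colon\sum_{j=0}^n\bm a_{ij}\bm x_j\geq0\ \text{ for }1\leq i\leq m\Bigr\}\,.
\]
We suppose that no row is zero, that $\bm K$ contains $0$ and has nonempty interior, and that $\bm c\in\K^n_{>0}$. Fix $\lambda\in\R$, and add a row $0$ for the inequality $\scalar{\bm c}{\bm x}\leq t^\lambda$, namely $\bm a_{00}\coloneqq t^\lambda$ and $\bm a_{0j}\coloneqq-\bm c_j$. Let $x^*\coloneqq x^*(\lambda)\in\R^n$ and $x^*_0\coloneqq0$, and let $a_{ij}$ be the leading coefficient of $\bm a_{ij}$.

Following~\cite{ABGJ15}, we consider the \emph{tangent graph} at $x^*$. It is the bipartite graph in which row $i$ is adjacent to the columns $j$ maximizing $\val\bm a_{ij}+x_j^*$. Row $0$ is always adjacent to column $0$. Along a cycle, the alternating sum of the $\val\bm a_{ij}$ vanishes. So if the valuations of the nonzero entries of the constraints and of $\bm c$ are generic, for instance linearly independent over $\mathbb{Q}$, the tangent graph is acyclic for all but finitely many $\lambda$.

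\begin{theorem}\label{th:hook}
If the tangent graph is acyclic, then it is a tree. Root it at column $0$, and let $h_j$ and $H_i$ be the numbers of columns in the subtrees rooted at column $j$ and at row $i$ respectively. Then, for some $\delta>0$,
\[
\Ccal_{\bm K(t),\bm c(t)}(t^\lambda)_j=\bigl(1+O(t^{-\delta})\bigr)\,\gamma_j\,t^{x_j^*}\qquad(1\leq j\leq n)\,,
\]
where $\gamma_0\coloneqq1$ and, if column $j$ has parent $i$ and grandparent $k$,
\[
\gamma_j=\frac{h_j}{|a_{0j}|}\quad\text{if }i=0\,,\qquad\qquad\gamma_j=\gamma_k\,\frac{a_{ik}}{|a_{ij}|}\,\frac{h_j}{H_i+1}\quad\text{if }i\neq0\,.
\]
\end{theorem}

\begin{proof}
Let $L_i(y)$ be the sum of the terms $a_{ij}y_j$ over the neighbors $j$ of row $i$, with $y_0=1$. The leading coefficients of a point of $\bm S(t^\lambda)$ with valuation $x^*$ form a positive vector on which every $L_i$ is nonnegative. Hence every $L_i$ has a positive coefficient. Since the graph is a forest, there is a positive vector $\bar y$ with $L_i(\bar y)>0$ for $0\leq i\leq m$. To build it, root every component at a column, using column $0$ for its own component, and assign values from the roots downwards. When row $i$ is reached, only its parent has a value. If the coefficient of the parent is positive, we give small values to the children. Otherwise, we give a large value to a child with a positive coefficient.

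Let $\bm T$ be the diagonal matrix with entries $t^{x_j^*}$. The set $\bm T^{-1}\bm S(t^\lambda)$ is included in $\Ocal^n$, and it contains all the real points near $\bar y$. So $\bm T$ is admissible. The closed set $\st(\bm T^{-1}\bm K)$ is included in $Q\coloneqq\{y\geq0\colon L_i(y)\geq0,\ 1\leq i\leq m\}$, and it contains the points satisfying all these inequalities strictly, such as $\bar y$. It is thus equal to $Q$. The residue of the cost function is $1-L_0(y)$, and that of the $j$th coordinate is $y_j$. By Lemma~\ref{lemma:local}, it remains to compute the mean of $y_j$ for the density proportional to $e^{L_0(y)}$ on $Q$.

The sublevel sets of the residue are bounded by Proposition~\ref{prop:residue}. If a component of the graph did not contain column $0$, we could multiply the corresponding entries of $\bar y$ by an arbitrarily large factor, staying in $Q$ at constant cost. So the graph is a tree. If a row $i$ had a child $j$ with $a_{ij}>0$, then $i\neq0$, and we could do the same with the subtree rooted at $j$. So in every row, the children have negative coefficients and the parent has a positive one.

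For a column $j$ with parent $i$ and grandparent $k$, set $u_j\coloneqq|a_{ij}|y_j/(a_{ik}y_k)$. This is a triangular change of variables of the open orthant. Up to a constant factor, $y_j$ is the product of the $u_l$ over the nonzero columns $l$ on the path from the root to $j$. Hence $dy$ is proportional to $\prod_ju_j^{h_j-1}du$. The constraint of a row $i\neq0$ says that the $u_j$ of its children sum to at most $1$, and the cost is the sum of the $u_j$ over the children of row $0$. Therefore, the families of children of distinct rows are independent. For $i\neq0$, they follow the Dirichlet distribution with parameters $h_j$, and $1$ for the slack, so that $u_j$ has mean $h_j/(H_i+1)$. For $i=0$, the variable $u_j$ follows the Gamma distribution with mean $h_j$. A path from the root meets each family at most once, so the means multiply.
\end{proof}

We apply this to the linear program of~\cite[Corollary~8]{AAGH20}, adapted from~\cite{ABGJ18}. It consists in minimizing $x_1+t^{-1}x_2+\sum_{j=1}^{r-1}t^{-(j+1)}(x_{2j+1}+x_{2j+2})$ over the points $x\in\R_{\geq0}^{2r}$ such that $x_1\leq t^2$, $x_2\leq t$ and, for $1\leq j<r$,
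\[
x_{2j+1}\leq t\,x_{2j-1}\,,\qquad x_{2j+1}\leq t\,x_{2j}\,,\qquad x_{2j+2}\leq t^{1-2^{-j}}(x_{2j-1}+x_{2j})\,.
\]
It is shown there that, for $\lambda\in[0,2]$, the tropical central path has $2^{r-1}$ linear pieces, and is given by $x_1^*=\lambda$, $x_2^*=1$ and
\[
x^*_{2j+1}=1+\min(x^*_{2j-1},x^*_{2j})\,,\qquad x^*_{2j+2}=1-2^{-j}+\max(x^*_{2j-1},x^*_{2j})\,.
\]

\begin{corollary}\label{cor:LW}
Let $\lambda\in(0,2)\setminus2^{2-r}\mathbb{Z}$, $0\leq j<r$ and $l\in\{2j+1,2j+2\}$. The $l$th coordinate of the entropic central path of this program at $\mu=t^\lambda$ is $(1+O(t^{-\delta}))\,\gamma_l\,t^{x_l^*(\lambda)}$, where
\[
\gamma_l=r-j\quad\text{if $x_l^*$ has slope $1$ at $\lambda$}\,,\qquad\qquad\gamma_l=\frac{r-j}{r+1}\quad\text{if it has slope $0$}\,.
\]
\end{corollary}

\begin{proof}
The differences $d_j\coloneqq x^*_{2j+1}-x^*_{2j+2}$ satisfy $d_0=\lambda-1$ and $d_j=2^{-j}-|d_{j-1}|$. By induction,
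\[
|d_j|\leq2^{-j}\,,\qquad d_j\in\pm\lambda+2^{-j}\mathbb{Z}\,,\qquad x^*_{2j+1}+x^*_{2j+2}=\lambda+2j+2^{-j}\,.
\]
Thus $x^*_{2j+1}$ and $x^*_{2j+2}$ are at most $\lambda/2+j+2^{-j}<\lambda+j+1$, which shows that row $0$ is adjacent only to columns $0$ and $1$. Moreover, $d_j\neq0$ for $j\leq r-2$. So, for $1\leq j<r$, one row joins column $2j+1$ to the column among $2j-1$ and $2j$ at which $x^*$ is smaller, and one row joins column $2j+2$ to the other one. The row $x_2\leq t$ joins columns $0$ and $2$, and all the remaining rows are leaves.

The tangent graph is therefore a tree, in which the nonzero columns form two chains of length $r$. The chain starting at column $1$ carries the coordinates of slope $1$, and the chain starting at column $2$ carries those of slope $0$. Theorem~\ref{th:hook} gives $\gamma_1=r$ and $\gamma_2=r/(r+1)$, and the $j$th step along either chain multiplies the coefficient by $(r-j)/(r-j+1)$.
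\end{proof}

\end{document}
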